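\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}

\begin{document}

\title[A density gap for sampling]{A Density Gap for Sampling in Reproducing Kernel Subspaces of $L^p(\R^d)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $V$ be the range of an idempotent integral operator on $L^p(\R^d)$ whose kernel is continuous and has summable off-diagonal decay, and suppose that its rate of innovation $\rho$ is positive. Let $D_*$ be the least number such that every separated set of lower Beurling density above $D_*$ is a stable sampling set. We show that $D_*=\infty$ if $d\ge3$, or if $d=2$ and the kernel is real. For planar spaces that are periodic under a lattice of commuting, possibly magnetic, translations and have no common zero, we prove a dichotomy. Either a homeomorphic change of variable and a multiplier turn $V$ into a subspace of a Bargmann--Fock space, or $D_*\ge 3\rho/2$. No smoothness is assumed. It follows that, up to these changes, the Fock space is the only periodic space in dimension $d\ge2$ for which every density above $\rho$ suffices. The factor $3/2$ improves to $2$ for shift-invariant spaces without a common zero, and for Gabor systems: for every $D<2$, a non-Gaussian window in $L^2(\R)$ with continuous Zak transform fails to generate a frame on some periodic set of density greater than $D$.
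\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A band-limited signal on the line can be recovered stably from any separated set of samples whose density exceeds the Nyquist rate, and no smaller density will do \cite{beurling,landau}. Density theorems of this kind also hold for certain shift-invariant spaces on the line with totally positive generators \cite{grs} and for the Bargmann--Fock space on the plane \cite{lyub,seip,sw}. Nashed and Sun \cite{ns} studied a much larger class of signal spaces, the ranges of localized idempotent integral operators. They showed that such signals have a finite rate of innovation and can be recovered from samples with a small enough \emph{gap}. We ask when the condition on the gap can be replaced by a condition on the \emph{number} of samples per unit volume, and how many samples are then needed.

\bigskip

Throughout, $K$ is a continuous complex function on $\R^d\times\R^d$ such that
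\begin{equation}\label{decay}
|K(x,y)|\le\Theta(x-y),\qquad \sum_{k\in\Z^d}\ \sup_{k+[0,1]^d}\Theta<\infty,
\end{equation}
and
\begin{equation}\label{idem}
\int_{\R^d}K(x,z)K(z,y)\,dz=K(x,y).
\end{equation}
For $1\le p\le\infty$, let $V_p$ be the range on $L^p(\R^d)$ of the idempotent operator $Tf(x)=\int K(x,y)f(y)\,dy$. Its elements are continuous, it contains every $K(\cdot,y)$, and \eqref{decay} gives
\begin{equation}\label{local}
\Big\|\Big(\sup_{k+[0,1]^d}|f|\Big)_{k\in\Z^d}\Big\|_{\ell^p}\le C\|f\|_p,\qquad f\in V_p .
\end{equation}
In particular $V_p=V_\infty\cap L^p$. A point $x$ is a \emph{common zero} of $V_p$ exactly when $K(x,\cdot)=0$.

The decay and regularity hypotheses of \cite{ns} imply \eqref{decay}, \eqref{idem} and the uniform continuity of $K$. We require only continuity, in order to include the Fock spaces
\[
\F^p_a=\big\{F(z)e^{-\pi a|z|^2/2}\in L^p(\C):\ F\text{ entire}\big\},\qquad a>0,
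\]
whose kernels have rapidly oscillating phases.

\bigskip

A set $\Gamma\subset\R^d$ is \emph{separated} if the distances between its points are bounded below. Such a set is a \emph{sampling set} for $V_p$ if $\|f\|_p\le C\|f|_\Gamma\|_{\ell^p}$ for all $f\in V_p$. The opposite inequality follows from \eqref{local}. The \emph{lower Beurling density} of $\Gamma$ and the \emph{rate of innovation} of the space are
\begin{align*}
D^-(\Gamma)&=\liminf_{R\to\infty}\ \inf_x R^{-d}\,\#\big(\Gamma\cap(x+[0,R]^d)\big),\\
\rho&=\liminf_{R\to\infty}\ \inf_x R^{-d}\operatorname{Re}\int_{x+[0,R]^d}K(y,y)\,dy .
\end{align*}
We study the \emph{sufficient density}
\[
D_*(V_p)=\sup\{D^-(\Gamma):\ \Gamma\text{ is separated and is not a sampling set for }V_p\}.
\]
For orthogonal projections with $K(x,x)$ bounded below, every sampling set has density at least $\rho$ \cite{fghkr}, and \emph{some} sampling sets have density close to the critical one \cite{bv}. A density theorem is the much stronger statement $D_*\le\rho$. The theorem of Lyubarskii, Seip and Wallst\'en says that, for separated $\Gamma\subset\C$ and $1\le p\le\infty$,
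\begin{equation}\label{lsw}
\Gamma\text{ is a sampling set for }\F^p_a\iff D^-(\Gamma)>a
\end{equation}
(see \cite{lyub,seip,sw} and \cite[Chapter 4]{zhu}). Thus $D_*=\rho=a$ for the Fock space.

\bigskip

In Section \ref{sec:high} we show that no density is sufficient when $\rho>0$ and either $d\ge3$, or $d=2$ and $K$ is real (Theorem \ref{high}). No invariance of the space is needed. For Fock spaces in several variables, non-sampling lattices of arbitrarily large density can be found in \cite{gl}.

\bigskip

This leaves complex spaces on the plane. Our main result, Theorem \ref{main}, treats those that are periodic under a lattice of commuting magnetic translations and have no common zero. Such a space has an integer flux $b$, which is zero for ordinary translations. We prove that either the space embeds in $\F^p_{|b|}$ through a homeomorphism of the plane and a multiplier, or
\[
D_*\ \ge\ \max\big(\rho+|b|,\ 2\rho-|b|\big)\ \ge\ \tfrac32\rho .
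\]
So the loss caused by non-holomorphy does not become small when the space is close to a holomorphic one. Two consequences follow. Among periodic spaces in dimension $d\ge2$, the density theorem characterizes the Fock space (Corollary \ref{char}). And under the original hypotheses of \cite{ns}, a periodic planar space without a common zero has $D_*\ge2\rho$ (Corollary \ref{two}).

\bigskip

The closest earlier result is the recent preprint \cite{gauss} on Gabor frames. For non-Gaussian windows in a class that includes the continuous functions in the Wiener amalgam space, it constructs a finite union of lattices that has density greater than one and does not yield a frame. In Section \ref{sec:gabor} we raise this density to any value below two, for every non-Gaussian window with continuous Zak transform. Gaussians had previously been characterized by the holomorphy of the short-time Fourier transform \cite{ab}. Among Schwartz windows they also minimize the expected number of zeros of the transform of white noise \cite{hkr}. The balance between positive and negative zeros, studied on average in \cite{hkr}, is central here as well.

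\bigskip

The planar results rest on Theorem \ref{zeros}, a lower bound for the number of zeros in a finite-dimensional space of continuous sections over a closed surface. Topological obstructions to interpolation go back to Mairhuber \cite{mair}. The idea that a minimal number of intersections forces holomorphy appears in work of Thom \cite{thom} and Buchanan \cite{buch}. Our argument has to tolerate an excess of zeros proportional to the dimension. The topological tool in Appendix \ref{app:bu} is a parametrized form of Gromov's binary-tree Borsuk--Ulam theorem \cite{gromov}, which we use in the manner of the equipartition theorems in \cite{kha}.

We do not know the best constants in place of $3/2$ and $2$. Example \ref{pleat} shows that $3/2$ cannot be replaced by a number greater than $3$. Complex planar spaces without periodicity are not treated.

\section{Insufficiency of density in higher dimensions}\label{sec:high}

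This section deals with spaces for which counting samples can never guarantee reconstruction.

\begin{thm}\label{high}
Let $1\le p\le\infty$ and let the continuous kernel $K$ satisfy \eqref{decay} and \eqref{idem}, with $\rho>0$. If $d\ge3$, or if $d=2$ and $K$ is real, then $D_*(V_p)=\infty$.
\end{thm}

The point of the proof is that a signal can be made to vanish on a movable cluster of $2^r$ points at a cost independent of $r$.

\begin{proof}
Since $\rho>0$, there are $c,R_0>0$ such that every cube of side $R_0$ contains a point $y$ with $|K(y,y)|\ge c$. Choose such points $y_\nu\in L\nu+[0,R_0]^d$, $\nu\in\Z^d$. By \eqref{decay} we can fix $L>R_0+1$ so large that the off-diagonal part of the matrix $(K(y_\mu,y_\nu))$ has absolute row and column sums at most $c/2$. For a finitely supported real sequence $a$, put $f_a=\sum_\nu a_\nu K(\cdot,y_\nu)$. Schur's test and \eqref{local} give
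\begin{equation}\label{riesz}
\tfrac c2\|a\|_{\ell^p}\le\|(f_a(y_\mu))_\mu\|_{\ell^p}\le C\|f_a\|_p .
\end{equation}

Let $q=2$ if $d\ge3$, and $q=1$ in the real planar case. Then $f_a$ takes values in $\R^q$, and $\R^{q+1}\subset\R^d$. Fix $k=2^r$, and let $x_1(t),\dots,x_k(t)$, $t\in\mathcal T_q$, be the clusters in $\R^{q+1}$ defined in \eqref{cluster}. They lie in the unit ball and are $4^{-r}$-separated.

Divide $\R^d$ into cubic cells of side $4L$. For all large integers $M$ choose pairwise disjoint cubes $Q_M$, each a union of $J=M^d$ cells. Fix $M$ and let $z_1,\dots,z_J$ be the centres of these cells. The concentric cube of half the side contains at least $(2M-2)^d\ge qJ+1$ of the points $y_\nu$. Let $a$ range over the unit sphere $S^{qJ}$ of real sequences supported on $qJ+1$ of them. Apply Lemma \ref{bu}(i) to the map
\[
(t_1,\dots,t_J,a)\longmapsto\big(f_a(z_j+x_i(t_j))\big)_{j\le J,\ i\le k}.
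\]
We obtain a cluster in each cell of $Q_M$ and a sequence $a^M\ne0$ such that $f_{a^M}$ vanishes on all these clusters.

Place an arbitrary cluster at the centre of each remaining cell, and let $\Gamma$ be the union of all the clusters. This set is separated and has density $k(4L)^{-d}$. Every point of $\Gamma\setminus Q_M$ is at distance at least $LM$ from the points $y_\nu$ that occur in $f_{a^M}$. By \eqref{decay} and Schur's test,
\[
\|f_{a^M}|_\Gamma\|_{\ell^p}=o(\|a^M\|_{\ell^p})\qquad\text{as }M\to\infty .
\]
By \eqref{riesz}, $\Gamma$ is not a sampling set. Since $L$ does not depend on $k$, the theorem follows.
\end{proof}

\section{Zeros of continuous sections on a surface}\label{sec:zeros}

In this section $X$ is a closed connected oriented surface and $\mathcal L$ is a complex line bundle of degree $m$ over $X$. The \emph{index} of an isolated zero of a continuous section is its winding number around that zero. If a section has finitely many zeros, their indices add up to $m$.

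\begin{thm}\label{zeros}
Let $E$ be a complex space of continuous sections of $\mathcal L$, of finite dimension $n\ge3$ and without a common zero. Suppose that every nonzero $f\in E$ has at most $Z<\infty$ zeros. Then:
\begin{itemize}
\item[(i)] $Z\ge|m|$, and $Z\ge2k-|m|$ for every power of two $k$ with $2\le k<n$.
\item[(ii)] Either $Z\ge n+|m|-5$, or $X$ has a complex structure in which $f/g$ is holomorphic on $\{g\ne0\}$ for all $f,g\in E$.
\end{itemize}
\end{thm}

The proof needs four lemmas, in which $E$ is as in the theorem. For a subspace $U\ne0$ of $E$, let $X_U$ be the complement of the finite set of common zeros of $U$. A zero of $f\in U$ is \emph{free} if it lies in $X_U$. We use three elementary facts repeatedly.
\begin{itemize}
\item If $f,g\in E$ are linearly independent, then $f/g$ has finite fibres on $\{g\neq0\}$.
\item If $f$ has a zero of positive (negative) index at $x$, then every section in $E$ close to $f$ has a zero of positive (negative) index near $x$.
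\item If a function with finite fibres is holomorphic in two topological charts, then the transition map is holomorphic. Indeed, it is continuous, and it is holomorphic off a discrete set.
\end{itemize}
We call the last fact the \emph{uniqueness principle}.

\begin{lem}\label{essential}
Let $u$ be a continuous complex function with finite fibres on an open subset of the plane. Then the points $x$ at which $u-u(x)$ has nonzero index are dense.
\end{lem}

\begin{proof}
Suppose that the index is zero throughout a neighbourhood of a closed square $Q$. For small $\varepsilon>0$, no connected set $C\subset Q$ with $\operatorname{diam}u(C)\le8\varepsilon$ meets two opposite sides of $Q$. Otherwise a Hausdorff limit of closures of such sets would be a nondegenerate continuum on which $u$ is constant.

Take a square grid of mesh $\varepsilon$ in $\C$. Only finitely many $x\in Q$ are mapped to centres of its cells. At each of them the index is zero, so $u$ can be redefined inside a small disc about $x$ to take values in $\{0<|\zeta-u(x)|<\varepsilon/2\}$. The new map omits all the centres on $Q$. Radial projection in each cell then gives a continuous map $u'$ from $Q$ to the grid lines with $|u'-u|\le3\varepsilon$.

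The open stars of the vertices cover the grid lines with multiplicity two and have diameter $2\varepsilon$. The components of their preimages under $u'$ form an open cover of $Q$ of multiplicity at most two, and none of them meets two opposite sides. This contradicts Lebesgue's covering theorem \cite{hw}.
\end{proof}

Call $f\in U\setminus\{0\}$ \emph{regular in $U$} if every free zero $x$ of $f$ has the following property. For some $g\in U$ with $g(x)\ne0$, the function $z=f/g$ is a topological chart near $x$, and in this chart all the functions $h/g$, $h\in U$, are Lipschitz. In particular, the free zeros of a regular section have index $\pm1$.

\begin{lem}\label{regular}
The regular sections are dense in $U$.
\end{lem}

\begin{proof}
Let $O\subset U\setminus\{0\}$ be open and nonempty. Let $\nu$ be the largest number of free zeros of nonzero index of an element of $O$. The set $O'\subset O$ on which this number is attained is open.

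No $f\in O'$ has a free zero $x$ of index zero. For otherwise choose $g\in U$ with $g(x)\ne0$ and put $u=f/g$. By Lemma \ref{essential} there are points $y$ arbitrarily close to $x$ at which $f-u(y)g$ has a zero of nonzero index. As $u(y)\to0$, this section eventually lies in $O$ and has at least $\nu+1$ free zeros of nonzero index.

So every element of $O'$ has exactly $\nu$ free zeros. Fix $f\in O'$ and small disjoint closed discs in $X_U$ about its free zeros. Every section in $U$ close to $f$ has exactly one zero in each disc. Let $\Delta$ be the disc about the zero $x$. We may assume that some $g\in U$ does not vanish on $\Delta$. Fix a norm on $U$, and let $M\ge1$ bound $|h/g|$ on $\Delta$ for $\|h\|\le1$. There is $\varepsilon>0$ such that $f-\alpha g-\beta h$ has exactly one zero in $\Delta$ whenever $|\alpha|,|\beta|\le\varepsilon$ and $\|h\|\le1$.

Put $z=f/g$ and $H=h/g$, where $\|h\|\le 1$. Let $y\ne y'$ be points of $\Delta$ at which $|z|<\varepsilon/2$. If
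\[
z(y)-z(y')=\beta\,(H(y)-H(y'))\qquad\text{with }|\beta|\le\varepsilon/(2M),
\]
then, for $\alpha=z(y)-\beta H(y)$, the section $f-\alpha g-\beta h$ vanishes at both points. This is impossible. Hence $z$ is injective near $x$, and
\[
|H(y)-H(y')|\le(2M/\varepsilon)\,|z(y)-z(y')| .
\]
By invariance of domain, $z$ is a chart. Thus $f$ is regular.
\end{proof}

Call $U$ \emph{negative} if some nonzero element of $U$ has a free zero of negative index.

\begin{lem}\label{positive}
If $\dim U\ge2$ and $U$ is not negative, then $X_U$ has a complex structure, compatible with its orientation, in which $f/g$ is holomorphic on $\{g\ne0\}$ for all $f,g\in U$.
\end{lem}

\begin{proof}
Let $x\in X_U$. Take independent $f,g\in U$ with $g(x)\ne0$, and put $u=f/g$. Choose a small circle about $x$. By Lemma \ref{essential} and the hypothesis, there are points $y$ arbitrarily close to $x$ at which $u-u(y)$ has positive index. The other zeros of $u-u(y)$ have nonnegative index, so its winding number on the circle is positive. Letting $y\to x$, we see that $u-u(x)$ has positive index at $x$.

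Thus all free zeros of nonzero elements of $U$ have positive index, and $u$ is an open map with finite fibres. By Sto\"\i low's theorem \cite{stoilow}, there is a chart $\zeta$ centred at $x$ in which $u=u(x)+\zeta^s$ for some $s\geq1$. This chart preserves orientation because the index is positive.

We claim that $H=h/g$ is holomorphic in $\zeta$ for every $h\in U$. By Riemann's removability theorem, it is enough to check this away from $x$, where $z=u$ is itself a local chart. Suppose that $|H|\le M$ on a disc $|z-z_0|\le2\delta$ of this chart. If $|z_1-z_0|<\delta$ and $|\beta|>2M/\delta$, then
\begin{equation}\label{affine}
H(z)-H(z_1)-\beta(z-z_1)
\end{equation}
has winding number one on the boundary of the disc. It is an element of $U$ divided by $g$, so its zeros have positive index, and $z_1$ is the only one. Hence $|H(z)-H(z_1)|\le(2M/\delta)|z-z_1|$, and $H$ is locally Lipschitz.

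If $H$ were differentiable at $z_1$ with $\bar\partial H(z_1)\ne0$, then \eqref{affine} with $\beta=\partial H(z_1)$ would have index $-1$ at $z_1$. So $\bar\partial H=0$ almost everywhere, by Rademacher's theorem, and $H$ is holomorphic by Weyl's lemma. This proves the claim. The charts $\zeta$ are compatible by the uniqueness principle.
\end{proof}

The next lemma fixes a negative zero at the cost of two dimensions, in a way that can be repeated.

\begin{lem}\label{step}
Let $U$ be negative with $\dim U\ge6$, and let $\ell_1,\dots,\ell_j$ be nonzero linear functionals on $U$. Then there are a subspace $U'\subset U$ of codimension at most two, a point $y\in X_U$, and a nonzero linear functional $\ell$ on $U'$ such that
\begin{itemize}
\item[(a)] $U'$ is negative, and no $\ell_i$ vanishes identically on $U'$;
\item[(b)] every $h\in U'$ vanishes at $y$, with index $-1$ if $\ell(h)\ne0$.
\end{itemize}
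\end{lem}

\begin{proof}
By Lemma \ref{regular}, some regular $f_0\in U$ has a free zero of index $-1$. This gives an orientation-reversing chart $z=f_0/g$ on an open set $\Omega\subset X_U$, in which all the functions $h/g$, $h\in U$, are Lipschitz. The evaluations at distinct points of $\Omega$ are non-proportional functionals on $U$. By Rademacher's theorem we can therefore choose two points $y_1\ne y_2$ in $\Omega$ at which all $h/g$ are differentiable in the chart $z$, and at which evaluation is not proportional to any $\ell_i$.

For $y\in\{y_1,y_2\}$, let $d_yh$ be the differential of $h/g$ at $y$. It belongs to the space of real-linear maps $\C\to\C$, which has complex dimension two. Put
\[
O_y=\{f\in U:\ f(y)=0,\ \det d_yf>0,\ \ell_i(f)\ne0\text{ for all }i\}.
\]
The section $f_0-z(y)g$ satisfies the first two conditions. So $O_y$ is a nonempty open subset of the hyperplane $\{f(y)=0\}$, and $O_{y_1}\cup O_{y_2}$ spans $U$. For $f\in O_y$, define
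\[
U(y,f)=\{h\in U:\ h(y)=0,\ d_yh\in\C\,d_yf\},\qquad d_yh=\ell(h)\,d_yf .
\]
This subspace has codimension at most two and contains $f$. Since $z$ reverses orientation, it satisfies (b). It remains to show that one of these subspaces is negative.

Suppose that none is. Choose a basis $f_1,\dots,f_s$ of $U$ in $O_{y_1}\cup O_{y_2}$, with corresponding subspaces $U_1,\dots,U_s$. By Lemma \ref{positive}, each $U_i$ determines a positively oriented complex structure off a finite set. Since $\dim(U_1\cap U_i)\ge2$, the uniqueness principle shows that these structures all agree off a finite set. If $0\ne h\in U_1\cap U_i$, then $f_i/f_1=(f_i/h)(h/f_1)$ is holomorphic off a finite set. Hence so is every quotient of nonzero elements of $U$, including $z=f_0/g$. But $z$ reverses orientation on $\Omega$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{zeros}]
All zeros of a regular section of $E$ have index $\pm1$. If $n_\pm$ of them have index $\pm1$, then $n_+-n_-=m$, and so
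\begin{equation}\label{count}
Z\ge n_++n_-=2n_-+m=2n_+-m .
\end{equation}
In particular $Z\ge|m|$.

\smallskip
(ii) Orient $X$ so that $m\ge0$. If $E$ is not negative, apply Lemma \ref{positive}. Otherwise apply Lemma \ref{step} repeatedly, starting from $E$ and adding each new functional $\ell$ to the list, until the dimension is at most five. This takes $j\ge(n-5)/2$ steps. The $j$ points obtained are distinct, since each is a common zero of all the later subspaces. The last subspace contains a section on which none of the $j$ functionals vanishes, and this section has $j$ zeros of index $-1$. A nearby regular section of $E$ has $n_-\ge j$. Now \eqref{count} gives $Z\ge n-5+m$.

\smallskip
(i) By \eqref{count}, it suffices to find a regular section with $k$ zeros of the same sign. Identify an open disc in $X$ with $\R^2$, and trivialize $\mathcal L$ over it. Let $\mathcal C$ be the space of $k$-tuples $x=(x_1,\dots,x_k)$ of distinct points of $\R^2$. The permutation group $G$ of Appendix \ref{app:bu} acts freely on $\mathcal C$. With $\mathbb P(E)$ the projective space of $E$, the manifold
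\[
W=(\mathcal C/G)\times\mathbb P(E)
\]
has dimension $2k+2n-2$. It carries real vector bundles $\mathcal A$ and $\mathcal B$, of ranks $2k$ and $k-1$, with fibres
\begin{equation}\label{bundles}
\mathcal A_{(x,[f])}=\operatorname{Hom}_\C(\C f,\C^k),\qquad \mathcal B_{(x,[f])}=\R^k/\R(1,\dots,1),
\end{equation}
where $G$ permutes the coordinates. Restrict them to the clusters \eqref{cluster} with $q=1$ and to a $(k+1)$-dimensional subspace of $E$. Lemma \ref{bu}(ii) then shows that their top Stiefel--Whitney classes satisfy
\begin{equation}\label{product}
w_{2k}(\mathcal A)\,w_{k-1}(\mathcal B)\ne0\quad\text{in }H^*(W;\Z_2).
\end{equation}

\emph{Step 1: discarding the irregular sections.} Evaluation at $x_1,\dots,x_k$ is a section of $\mathcal A$ with zero set
\[
Y=\{(x,[f]):\ f(x_1)=\dots=f(x_k)=0\}.
\]
Let $Y_0$ be the closure of the part of $Y$ where $f$ is regular in $E$. We claim that $w_{2k}(\mathcal A)$ vanishes on $W\setminus Y_0$.

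The $\sigma$-compact set $S=Y\setminus Y_0$ projects with finite fibres into the set of non-regular points of $\mathbb P(E)$. The latter set has empty interior by Lemma \ref{regular}, so its topological dimension is at most $2n-3$. A continuous map with finite fibres does not lower the dimension of a compact metric space. Hence $\dim S\le2n-3$, by the countable sum theorem. These facts are in \cite[Chapters III, IV and VI]{hw}.

Since $S$ is closed in the manifold $W\setminus Y_0$, Alexander duality \cite[Section 6.9]{spanier} gives
\[
H_{2k}(W\setminus Y_0,\,W\setminus Y;\Z_2)\cong\check H^{2n-2}_c(S;\Z_2)=0 .
\]
So restriction from $W\setminus Y_0$ to $W\setminus Y$ is injective on $H^{2k}(\,\cdot\,;\Z_2)$. As $\mathcal A$ has a nowhere vanishing section on $W\setminus Y$, the claim follows.

\emph{Step 2: equalizing the signs.} Let $\Delta_i(x)$ be the open disc about $x_i$ of radius $\frac13\min_{j\ne l}|x_j-x_l|$. Let $P_i$, respectively $N_i$, be the set of $(x,[f])\in\mathcal C\times\mathbb P(E)$ for which $f$ has a zero of positive, respectively negative, index in $\Delta_i(x)$. These sets are open. Using a $G$-invariant metric, put
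\[
\psi_i=\min\{1,\operatorname{dist}(\cdot,P_i^c)\}-\min\{1,\operatorname{dist}(\cdot,N_i^c)\}.
\]
Then $(\psi_1,\dots,\psi_k)$ defines a section $\psi$ of $\mathcal B$.

If $\psi$ had no zero on $Y_0$, the open sets $W\setminus Y_0$ and $\{\psi\ne0\}$ would cover $W$. The class $w_{2k}(\mathcal A)$ vanishes on the first and $w_{k-1}(\mathcal B)$ on the second, so their product would vanish on $W$, contrary to \eqref{product}. Hence $\psi_1=\dots=\psi_k$ at some $(x,[f])\in Y_0$.

Suppose that the common value is nonnegative; the other case is symmetric. Then, for each $i$, either $f$ has a zero of positive index in $\Delta_i(x)$, or all its zeros there, including $x_i$, have index zero. Take $(x',[f'])\in Y$ very close to $(x,[f])$ with $f'$ regular. In the first case $f'$ has a positive zero in $\Delta_i(x)$. In the second case $f'$ has winding number zero on a small fixed circle about $x_i$, and its zero $x_i'$ inside this circle has index $\pm1$. So again $f'$ has a positive zero in $\Delta_i(x)$. The discs are disjoint, and therefore $f'$ has at least $k$ positive zeros.
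\end{proof}

\section{Density gap for periodic spaces on the plane}\label{sec:main}

This section contains the main theorem. We call $K$, and the spaces $V_p$, \emph{periodic} if there are continuous unimodular functions $e_k$, $k\in\Z^d$, such that the operators $U_kf=e_k\,f(\cdot+k)$ satisfy
\[
U_kU_l=U_{k+l},\qquad U_kT=TU_k .
\]
Other lattices reduce to $\Z^d$ by a linear change of variable. Magnetic translations with rational flux commute on a sublattice, so they are covered too.

Let $d=2$. The continuous functions fixed by all the $U_{Nk}$ are the sections of a line bundle over $\R^2/N\Z^2$. Its degree is $N^2b$, where the integer $b$ is called the \emph{flux}. Explicitly,
\begin{equation}\label{flux}
2\pi N^2b=\big[\arg e_{(0,N)}(s,0)\big]_{s=0}^{N}-\big[\arg e_{(N,0)}(0,s)\big]_{s=0}^{N}.
\end{equation}

A \emph{periodic change of variables} is a pair $(\Phi,w)$ of the following kind. The map $\Phi:\R^2\to\C$ is a homeomorphism with $\Phi(x+k)=\Phi(x)+Ak$ for $k\in\Z^2$, where $A$ is real-linear and $|\det A|=1$. The function $w$ is continuous, and $|w|$ is positive and $\Z^2$-periodic. We write
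\[
\F^p_a(\Phi,w)=\{w\cdot(u\circ\Phi):\ u\in\F^p_a\}.
\]

\begin{thm}\label{main}
Let $d=2$ and $1\le p\le\infty$. Let $K$ be a continuous periodic kernel with flux $b$ that satisfies \eqref{decay} and \eqref{idem}, and suppose that $V_p$ has no common zero. Then one of the following holds.
\begin{itemize}
\item[(i)] $D_*(V_p)\ge\max(\rho+|b|,\,2\rho-|b|)\ge\frac32\rho$.
\item[(ii)] $D_*(V_p)=|b|\ge\rho$, and $V_p\subset\F^p_{|b|}(\Phi,w)$ for some periodic change of variables. If $|b|=\rho$, the inclusion is an equality.
\end{itemize}
\end{thm}

The first consequence needs no assumption on common zeros.

\begin{cor}\label{char}
Let $d\ge2$ and $1\le p\le\infty$, and let $K$ be a continuous periodic kernel satisfying \eqref{decay} and \eqref{idem}, with $\rho>0$. The following are equivalent.
\begin{itemize}
\item[(a)] Every separated set $\Gamma$ with $D^-(\Gamma)>\rho$ is a sampling set for $V_p$.
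\item[(b)] $d=2$ and $V_p=\F^p_\rho(\Phi,w)$ for some periodic change of variables.
\end{itemize}
\end{cor}

The second applies to periodic kernels that have the regularity assumed in \cite{ns}.

\begin{cor}\label{two}
If the kernel in Theorem \ref{main} is uniformly continuous, then $b=0$ and $D_*(V_p)\ge2\rho$.
\end{cor}

\begin{rem}
Let $g_1,\dots,g_r$ be continuous functions in the Wiener amalgam space on $\R^2$ whose integer shifts form a Riesz sequence and have no common zero. The orthogonal projection onto their closed span has a uniformly continuous kernel satisfying \eqref{decay}, because the dual generators lie in the same amalgam space (see \cite{ag}). Here $\rho=r$. So the shift-invariant space has $D_*\ge2r$, however the generators are chosen.
\end{rem}

Two lemmas reduce Theorem \ref{main} to Theorem \ref{zeros}. For a space $E_N$ of continuous functions fixed by all the $U_{Nk}$, let $Z_N\le\infty$ be the supremum of the number of zeros in $[0,N)^2$ of its nonzero elements.

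\begin{lem}\label{periodic}
Let $d=2$, let $K$ be periodic, and put
\[
E_N=\{f\in V_\infty:\ U_{Nk}f=f\text{ for all }k\in\Z^2\}.
\]
\begin{itemize}
\item[(a)] $\dim E_N=\rho N^2$.
\item[(b)] $D_*(V_p)\ge Z_N/N^2$ for every $N$.
\item[(c)] Each $K(\cdot,y)$ is the locally uniform limit of elements of $E_N$ as $N\to\infty$. If $V_p$ has no common zero, neither has $E_N$ for large $N$.
\end{itemize}
\end{lem}

\begin{proof}
(a) For $\xi\in\R^2$, identify the locally square integrable functions satisfying $U_{Nk}f=e^{2\pi ik\cdot\xi}f$ with $L^2([0,N]^2)$. On this space $T$ is an idempotent with the continuous kernel
\[
\sum_{k\in\Z^2}e^{-2\pi ik\cdot\xi}\,e_{Nk}(x)K(x+Nk,y).
\]
A compact idempotent has finite rank, so its rank is the integral of this kernel over the diagonal. This integer depends continuously on $\xi$. It therefore equals its mean over $\xi\in[0,1]^2$, which is $\int_{[0,N]^2}K(x,x)\,dx$. Since $K(x,x)$ is $\Z^2$-periodic, the integral is $\rho N^2$. At $\xi=0$ the range is $E_N$.

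(b) Let $0\ne f\in E_N$. Any finite set of zeros of $f$ generates a separated $N\Z^2$-periodic set $\Gamma$ of zeros. We show that $\Gamma$ is not a sampling set. This is clear for $p=\infty$. For $p<\infty$, put $Q=[-R,R]^2$ and $f_R=T(f\chi_Q)\in V_p$. Since $Tf=f$,
\[
|f_R(x)-f(x)\chi_Q(x)|\le\|f\|_\infty\int\Theta(v)\,|\chi_Q(x-v)-\chi_Q(x)|\,dv .
\]
The right side is bounded. By dominated convergence, its integral and its sum over $\Gamma$ are both $o(R^2)$. So $\sum_{\gamma\in\Gamma}|f_R(\gamma)|^p=o(R^2)$, while $\|f_R\|_p^p\ge cR^2$ for large $R$ because $|f|$ is periodic.

(c) The functions $\sum_kU_{Nk}K(\cdot,y)$ belong to $E_N$, and by \eqref{decay} they converge locally uniformly to $K(\cdot,y)$. If $V_p$ has no common zero, finitely many of the $K(\cdot,y)$ have no common zero in $[0,1]^2$. The same is then true of $E_N$ for large $N$. Since $U_kE_N=E_N$, it has no common zero anywhere.
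\end{proof}

\begin{lem}\label{tower}
Let the operators $U_k$, $k\in\Z^2$, have flux $b$. For $N\ge1$, let $E_N$ be any spaces of continuous functions fixed by the $U_{Nk}$ such that
\[
\dim E_N=\rho N^2>0,\qquad U_kE_N=E_N,\qquad E_N\subset E_{NM}\quad(M\ge1),
\]
and such that $E_N$ has no common zero for large $N$. Put $D=\sup_NZ_N/N^2$. Then $D\ge\max(|b|,2\rho-|b|)$.

If $D<\rho+|b|$, there is a homeomorphism $\Phi$, as in a periodic change of variables, such that $f/g$ is a holomorphic function of $\Phi$ on $\{g\ne0\}$ for all $f,g\in\bigcup_NE_N$.
\end{lem}

\begin{proof}
We may assume that $D<\infty$. For large $N$, Theorem \ref{zeros} applies on $\R^2/N\Z^2$ with $n=\rho N^2$ and $m=bN^2$. Take $k=2^r$, and let $N$ be the least integer with $\rho N^2>k$. Then $k/N^2\to\rho$ as $r\to\infty$, and Theorem \ref{zeros}(i) gives the first assertion.

If $D<\rho+|b|$, Theorem \ref{zeros}(ii) gives a complex structure on $\R^2$ for every large $N$. By the uniqueness principle, the structures for $N$ and for $M$ both equal the structure for $NM$. This common structure is invariant under $\Z^2$, because $U_kE_N=E_N$. Thus $\R^2/\Z^2$ is a Riemann surface of genus one. Let $\Phi$ be the lift of its uniformization by a lattice of covolume one.
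\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We first note that, for any periodic change of variables and any $a>0$,
\begin{equation}\label{upper}
V_p\subset\F^p_a(\Phi,w)\quad\Longrightarrow\quad D_*(V_p)\le a .
\end{equation}
Indeed, $\Phi-A$ is bounded and $\Phi^{-1}$ is uniformly continuous, so $\Phi$ preserves separation and lower density. Also $\|w\cdot(u\circ\Phi)\|_p\le C\|u\|_p$, by \eqref{local} for the Fock space. Hence \eqref{upper} follows from \eqref{lsw}.

Lemmas \ref{periodic} and \ref{tower} give $D_*(V_p)\ge\max(|b|,2\rho-|b|)$. Suppose that (i) fails. Then $D_*(V_p)<\rho+|b|$, and Lemma \ref{tower} provides $\Phi$. Fix a large $N$. Call a function $f$ on $\R^2$ a \emph{holomorphic section} if $f/g$ is holomorphic in $\Phi$ on $\{g\ne0\}$ for every $g\in E_N$. By Lemma \ref{periodic}(c), every $K(\cdot,y)$ is a holomorphic section. So is every $f\in V_\infty$, since $f=\int K(\cdot,y)f(y)\,dy$.

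The operators $U_k$ preserve holomorphic sections, so we obtain a holomorphic line bundle on $\C/A\Z^2$. Its pullback to a finite cover has two independent sections. Its degree is therefore positive and equal to $a=|b|$. By the Appell--Humbert theorem \cite[Section 2.2]{bl}, the bundle is isomorphic to one with factor of automorphy
\[
j_\lambda(z)=\chi(\lambda)\exp\big(\pi az\bar\lambda+\pi a|\lambda|^2/2\big),\qquad\lambda\in A\Z^2,\quad|\chi(\lambda)|=1 .
\]
In other words, there is a nowhere vanishing holomorphic section $w_0$ on the plane with $U_kw_0=w_0/(j_{Ak}\circ\Phi)$. Then $w=w_0\,e^{\pi a|\Phi|^2/2}$ has periodic modulus. Every holomorphic section has the form
\[
w\cdot\big(Fe^{-\pi a|\cdot|^2/2}\big)\circ\Phi,\qquad F\text{ entire}.
\]
By \eqref{local}, $V_p\subset\F^p_a(\Phi,w)$. Now \eqref{upper} gives $D_*(V_p)=a$.

By the Riemann--Roch theorem, the holomorphic sections fixed by the $U_{Nk}$ form a space of dimension $aN^2$. This space contains $E_N$, so $\rho\le a$.

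Finally suppose that $\rho=a$, so that the two spaces coincide for every $N$. Let $f=w\cdot(u\circ\Phi)$, where $u$ is a reproducing kernel function of $\F^2_a$. Since $f$ has Gaussian decay, the sums $\sum_kU_{Nk}f$ belong to $E_N$ and converge boundedly and pointwise to $f$ as $N\to\infty$. Hence $Tf=f$. By the reproducing formula, every $u\in\F^\infty_a$ is an integral of kernel functions against a bounded weight. Fubini's theorem then gives $Tf=f$ for all $f\in\F^\infty_a(\Phi,w)$. Since $\F^p_a(\Phi,w)\subset\F^\infty_a(\Phi,w)\cap L^p$, we conclude that $\F^p_a(\Phi,w)=V_p$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{char}]
By \eqref{upper}, (b) implies (a). Assume (a). Then $d=2$ by Theorem \ref{high}. If $V_p$ had a common zero, $E_N$ would have at least $N^2$ common zeros in $[0,N)^2$. We could prescribe $\rho N^2-1$ further zeros, and Lemma \ref{periodic}(b) would give $D_*(V_p)\ge\rho+1$. So there is no common zero. Alternative (ii) of Theorem \ref{main} must then hold, with $|b|=\rho$.
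\end{proof}

\begin{proof}[Proof of Corollary \ref{two}]
Since $U_k$ commutes with $T$,
\[
K(x+k,y+k)=\overline{e_k(x)}\,K(x,y)\,e_k(y).
\]
For each $x$ there is a $y$ with $K(x,y)\ne0$. Hence the uniform continuity of $K$ makes the family $\{e_k\}$ equicontinuous on compact sets. The identity $e_k(x+l)=e_{k+l}(x)/e_l(x)$ shows that it is uniformly equicontinuous on $\R^2$. The right side of \eqref{flux} is therefore $O(N)$, and $b=0$. As $\rho>0$, alternative (i) of Theorem \ref{main} holds.
\end{proof}

\section{Density gap for Gabor frames}\label{sec:gabor}

In this section we apply Lemma \ref{tower} directly to time-frequency shifts, without assuming \eqref{decay}. For $g\in L^2(\R)$ and $x,\xi\in\R^2$, write
\[
\pi(x)g(t)=e^{2\pi ix_2t}g(t-x_1),\qquad \mathcal Zg(\xi)=\sum_{j\in\Z}g(\xi_1-j)e^{2\pi ij\xi_2}.
\]
The Zak transform $\mathcal Z$ is unitary from $L^2(\R)$ onto $L^2([0,1]^2)$. The function $\mathcal Zg$ is continuous if, for example, $g$ is a continuous function in the Wiener amalgam space \cite[Chapter 8]{groch}. By a \emph{Gaussian} we mean a function $e^{\alpha t^2+\beta t+\gamma}$ with complex coefficients and $\operatorname{Re}\alpha<0$.

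\begin{thm}\label{gabor}
Let $0\ne g\in L^2(\R)$ have a continuous Zak transform, and suppose that $g$ is not a Gaussian. Then for every $D<2$ there are $N\ge1$ and a finite set $S\subset[0,N)^2$ with $\#S>DN^2$ such that $\{\pi(x)g:\ x\in S+N\Z^2\}$ is not a frame for $L^2(\R)$.
\end{thm}

For a Gaussian window, every separated set of lower density greater than one yields a frame, by \eqref{lsw}. So among windows with continuous Zak transform, the sufficient density takes no value strictly between $1$ and $2$.

\begin{proof}
Define the continuous functions
\[
s_\xi(x)=\mathcal Z(\pi(x)g)(\xi)=e^{2\pi ix_2\xi_1}\mathcal Zg(\xi-x),
\]
so that
\begin{equation}\label{stft}
\langle\pi(x)g,u\rangle=\int_{[0,1]^2}s_\xi(x)\,\overline{\mathcal Zu(\xi)}\,d\xi,\qquad u\in L^2(\R).
\end{equation}
Take $e_k(x)=e^{-2\pi ik_1x_2}$, which has flux $b=1$. The quasi-periodicity of the Zak transform gives
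\[
U_ks_\xi=e^{2\pi i(k_2\xi_1-k_1\xi_2)}s_\xi .
\]
Let $E_N$ be the span of the functions $s_{j/N}$, $j\in\{0,\dots,N-1\}^2$. They belong to distinct characters of $\Z^2$, so $\dim E_N=N^2$. They have no common zero for large $N$, because $\mathcal Zg\ne0$ on a nonempty periodic open set. Thus Lemma \ref{tower} applies with $\rho=b=1$.

\emph{We claim that $\sup_NZ_N/N^2\ge2$.} Otherwise the lemma gives a homeomorphism $\Phi$ such that $s_\xi/s_\eta$ is holomorphic in $\Phi$, where defined, for rational $\xi$ and $\eta$. By continuity this holds for all $\xi$ and $\eta$. Since
\[
s_\xi(x+y)=e^{2\pi iy_2\xi_1}\,e^{2\pi ix_2y_1}\,s_{\xi-y}(x),
\]
translation by any $y\in\R^2$ takes each of these quotients to a constant multiple of another. By the uniqueness principle, it is holomorphic in $\Phi$. For $y\ne0$ it has no fixed point, so it acts on $\C$ as a translation. Hence $\Phi-\Phi(0)$ is additive and continuous, and so it is a multiple of $x_1+\tau x_2$ for some $\tau\notin\R$.

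Let $u,u_0$ be Schwartz functions with $\langle g,u\rangle=0\ne\langle g,u_0\rangle$. The functions $\langle\pi(x)g,u\rangle$ and $\langle\pi(x)g,u_0\rangle$ are smooth, and by \eqref{stft} their quotient is holomorphic in $x_1+\tau x_2$ near $x=0$. Applying $\partial_{x_2}-\tau\partial_{x_1}$ at $x=0$ gives
\[
\langle\tau g'+2\pi itg,\,u\rangle=0 .
\]
This holds for every Schwartz function $u$ orthogonal to $g$. So $\tau g'+2\pi itg=cg$ in the sense of distributions, for some constant $c$. Then $g$ is a Gaussian, contrary to the hypothesis. This proves the claim.

Given $D<2$, we can now find $N$ and a nonzero $f=\sum_jc_js_{j/N}$ that vanishes on a finite set $S\subset[0,N)^2$ with $\#S>DN^2$. For $0<\varepsilon<1/N$, define $u_\varepsilon$ by
\[
\overline{\mathcal Zu_\varepsilon}=\varepsilon^{-1}\sum_jc_j\,\chi_{j/N+[0,\varepsilon]^2}\quad\text{on }[0,1]^2 .
\]
Then $\|u_\varepsilon\|_2^2=\sum_j|c_j|^2$. By \eqref{stft} and Parseval's identity on $[0,1/N]^2$,
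\[
\sum_{x\in S}\sum_{k\in\Z^2}|\langle\pi(x+Nk)g,u_\varepsilon\rangle|^2
=\frac1{N^2\varepsilon^2}\sum_{x\in S}\int_{[0,\varepsilon]^2}\Big|\sum_jc_js_{j/N+\eta}(x)\Big|^2d\eta .
\]
As $\varepsilon\to0$, the right side tends to $N^{-2}\sum_{x\in S}|f(x)|^2=0$. So there is no lower frame bound.
\end{proof}

\appendix
\section{Binary clusters and a pleated Fock space}

This appendix contains the topological lemma used in Sections \ref{sec:high} and \ref{sec:zeros}, and an example that limits the size of the gap.

\subsection{Binary clusters}\label{app:bu}
The following construction is based on the one in \cite{gromov}. Consider the rooted binary tree of depth $r\ge1$. It has $k=2^r$ leaves and $k-1$ interior vertices, and its automorphism group $G$ has order $2^{k-1}$. Let $\mathcal T_q\cong(S^q)^{k-1}$ be the set of labellings $t$ of the edges by unit vectors in $\R^{q+1}$ such that the two edges leaving any interior vertex have opposite labels. The group $G$ acts freely on $\mathcal T_q$, since a nontrivial automorphism exchanges the two edges leaving some vertex that it fixes.

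If $e_1,\dots,e_r$ is the path from the root to the leaf $i$, put
\begin{equation}\label{cluster}
x_i(t)=\sum_{l=1}^r4^{-l}\,t(e_l).
\end{equation}
Then $|x_i(t)|\le1/3$, and $|x_i(t)-x_j(t)|\ge4^{-r}$ for $i\ne j$. The action of $G$ on $t$ permutes these points as it permutes the leaves.

\begin{lem}\label{bu}
{\rm(i)} Every continuous map $\mathcal T_q^J\times S^{qJ}\to((\R^q)^k)^J$ that is $G^J$-equivariant, and odd in the last variable, has a zero.

{\rm(ii)} The bundles \eqref{bundles} over $(\mathcal T_1/G)\times\C P^k$ satisfy $w_{2k}(\mathcal A)\,w_{k-1}(\mathcal B)\ne0$.
\end{lem}

\begin{proof}
Consider a real vector bundle over a closed manifold whose rank equals the dimension of the manifold. If it has a smooth section with exactly one zero, and this zero is transversal, then its top Stiefel--Whitney class is nonzero. In that case every continuous section has a zero. We construct such a section for each part.

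Let $P:\R^{q+1}\to\R^q$ delete the last coordinate. The vector $(Px_i(t))_i$ is a linear function of the $k-1$ projected labels, one for each interior vertex. By the orthogonality of the Haar system, this linear function is an isomorphism from $(\R^q)^{k-1}$ onto the $k$-tuples with sum zero. It vanishes exactly when all the labels are poles of $S^q$. These $2^{k-1}$ labellings form one $G$-orbit, and the projected labels are local coordinates near them.

For (i), write a point of $S^{qJ}$ as $(a_0,a_1,\dots,a_J)\in\R\times(\R^q)^J$, and consider
\[
(t_1,\dots,t_J,a)\longmapsto\big(a_j+a_0Px_i(t_j)\big)_{j,i}.
\]
Summing over $i$ shows that at a zero $a_1=\dots=a_J=0$. Then $a_0=\pm1$, and all the labels are poles. These zeros are transversal and form one orbit of the freely acting group $G^J\times\Z_2$. This gives the required section over the quotient manifold.

For (ii), identify $\R^2$ with $\C$, and $\C P^k$ with the projective space of polynomials $F$ of degree at most $k$. Consider the section of $\mathcal A\oplus\mathcal B$ given by
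\[
\big((F(x_i(t)))_i,\ (Px_i(t))_i\big).
\]
Its second component does not depend on $F$ and vanishes transversally at a single point of $\mathcal T_1/G$. Over this point, the first component vanishes only at $F=\prod_i(z-x_i(t))$, and transversally by Lagrange interpolation. The Whitney product formula completes the proof.
\end{proof}

\subsection{An example}

\begin{ex}\label{pleat}
Let $\sigma:\R\to\R$ satisfy $\sigma(s+1)=\sigma(s)+1$. Let it take the values $0,1,0,1$ at $s=0,\frac13,\frac23,1$ and be affine in between. The map $\Psi(x)=\sigma(x_1)+ix_2$ preserves Lebesgue measure and stays at bounded distance from the identity. Hence
\[
K(x,y)=\exp\Big(\pi\Psi(x)\overline{\Psi(y)}-\tfrac\pi2|\Psi(x)|^2-\tfrac\pi2|\Psi(y)|^2\Big)
\]
is a continuous periodic kernel satisfying \eqref{decay} and \eqref{idem}. Here $V_p=\{u\circ\Psi:u\in\F^p_1\}$, there is no common zero, and $\rho=|b|=1$. We claim that $D_*(V_p)=3$.

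The lattice $\frac13\Z\times\Z$ is mapped three-to-one onto $\Z+i\Z$, so by \eqref{lsw} it is not a sampling set. Conversely, let $\Gamma$ be separated with $D^-(\Gamma)>3$. The preimage under $\Psi$ of a disc of small radius $\delta$ is covered by three discs of radius $O(\delta)$, so it contains at most three points of $\Gamma$. A maximal $\delta$-separated subset of $\Psi(\Gamma)$ therefore has lower density greater than one, and $\Gamma$ is a sampling set by \eqref{lsw}.

Thus alternative (i) of Theorem \ref{main} occurs with a finite sufficient density, and the best constant in place of $3/2$ lies between $3/2$ and $3$.
\end{ex}

\end{document}
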